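# Determining the Minimax Rate of Lipschitz Regression under Log-Concave Distributions using Langevin Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Bizeul and Klartag (2025) showed that a 1-Lipschitz function on $\mathbb R^d$ can be learned from $n$ noisy samples with squared error of order $\log d/\log n$ when the covariates are Gaussian. They also showed that, in the high-dimensional regime, no isotropic log-concave distribution allows a faster rate. Their upper bound requires polynomials to approximate Lipschitz functions as well as they do in Gaussian space. This is now known for strongly log-concave distributions, but it fails for general log-concave ones, whose minimax rate has remained open. We prove that the minimax risk under every log-concave distribution is $O(C_P\log d/\log n)$, where $C_P$ is the Poincaré constant. Under the normalization of Bizeul and Klartag this matches the lower bound, so $d^{\Theta(1/\varepsilon^2)}$ samples are necessary and sufficient for $L^2$ error $\varepsilon$. We also show that the factor $C_P$ cannot be improved.

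## 1 Introduction

Nonparametric regression suffers from the curse of dimensionality. Without assumptions on the covariates, learning a Lipschitz function on $\mathbb R^d$ takes a number of samples exponential in $d$. The classical rate $n^{-2/(d+2)}$ (Stone, 1982) says little about smaller sample sizes.

Bizeul and Klartag (2025) studied these smaller sample sizes for log-concave covariates, normalized so that 1-Lipschitz functions have variance at most one. They proved a minimax lower bound of order $\log d/\log n$ for every isotropic log-concave distribution. They matched it under an extra hypothesis: polynomials of degree $m$ must approximate every 1-Lipschitz function with squared error $O(1/m)$. A recent paper verifies this hypothesis for strongly log-concave distributions (arXiv:2612.44755).

The hypothesis fails already for the double exponential distribution on the line, where the error decays only logarithmically in the degree (Freud et al., 1978; Lubinsky, 2007). This leaves open whether some log-concave distributions are statistically harder than the Gaussian, or whether polynomials are the wrong features for them.

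We show that the Gaussian rate always holds. Following the definition of minimax risk of Bizeul and Klartag, we fix the covariate distribution and allow the estimator to depend on it. Our contributions are the following.

- For every log-concave $\mu$ and every $k\ge1$, we construct a space of $(e+d/k)^{O(k)}$ features that approximates all 1-Lipschitz functions with squared error $O(C_P(\mu)/k)$ (Theorem 4.6).
- We deduce that the minimax risk is $O(C_P(\mu)\log d/\log n)$ (Theorem 4.7). The same features give a sample complexity polynomial in $d$ for classifiers with little mass near their decision boundary (Corollary 4.8).
- We show that the rate and the factor $C_P(\mu)$ are both optimal, and that the approximation theorem is false without log-concavity (Section 5).

The proof runs two Langevin diffusions from typical starting points with the same noise. A Poincaré inequality forces them together in time $O(\log d)$, even without strong convexity. Their distance is a Lipschitz function of the noise, so it has Gaussian tails. This bounds a moment of the transition density, and the moment bound makes the Langevin semigroup close to an operator of rank polynomial in $d$ on most of the space.

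**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The standard Gaussian measure on $\mathbb R^d$ is $\gamma_d$, and $T_*\nu$ is the push-forward of $\nu$ under $T$. We write $\mu(f)=\int f\,d\mu$, and $\|f\|_p$ for the $L^p$ norm when the measure is clear. The $L^2(\mu)$ distance from $f$ to a subspace $E$ is $\operatorname{dist}(f,E)$. The letters $C,c$ denote positive universal constants that may change from line to line.

## 2 Related Work

The closest work is Bizeul and Klartag (2025). They bound the risk of polynomial estimators by the error of the best approximation of degree $m\approx\log n/\log d$. For products of double exponentials, their bound on the squared approximation error is of order $(\log\log d)^2/\log^2m$, compared with $1/m$ for the Gaussian. The paper arXiv:2612.44755 proves the Gaussian rate of polynomial approximation, with the exact constant, for 1-strongly log-concave measures. Chandrasekaran et al. (2026) derive low-degree approximations for non-product distributions from localization schemes. Polynomial methods have the advantage that they need no knowledge of the distribution. Our features depend on the distribution, and they attain the optimal rate for the whole log-concave class.

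For classification under Gaussian covariates, Klivans et al. (2008) bounded the complexity of learning in terms of surface area $\Gamma$. Pesenti et al. (2026) improved the agnostic bound to $d^{\tilde O(\Gamma^2/\varepsilon^2)}$. Corollary 4.8 is a statistical counterpart for log-concave covariates.

Spectral estimates pass from the Gaussian to its Lipschitz images (Milman, 2018), but a distribution with exponential tails is not such an image. Mikulincer and Shenfeld (2024) transport Wiener measure to any isotropic log-concave measure by a map that is Lipschitz on average, with constants polylogarithmic in $d$. For the sharp rate we cannot lose any such factor.

Our proof uses several known ideas. The reduction to a smooth potential is a theorem of Klartag and Putterman (2021), based on the construction of Kim and Milman (2012). Studying the derivative of a diffusion through a Schrödinger operator with a matrix potential goes back at least to Helffer and Sjöstrand (1994) and Elworthy and Li (1994). Altschuler and Chewi (2024) used couplings with sub-Gaussian displacement to bound Rényi divergences, and we take a similar step with the Harnack inequality of Wang (1997). Our lower bounds follow the approach of Bizeul and Klartag, in which a random polynomial is truncated and then smoothed.

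## 3 Preliminaries

A probability measure $\mu$ on $\mathbb R^d$ is *log-concave* if it has a density $e^{-V}$ with $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ convex. It is *isotropic* if it has mean zero and identity covariance.

**Definition 3.1.** Let $f:\mathbb R^d\to\mathbb R$ be unknown. We observe $(X_i,Y_i)_{i\le n}$ with $Y_i=f(X_i)+\xi_i$, where the $X_i\sim\mu$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ are all independent. The *minimax risk* is
$$\mathcal R_n(\mu,\sigma)=\inf_{\hat f}\ \sup_{f\ \text{1-Lipschitz}}\ \mathbb E\,\|\hat f-f\|_{L^2(\mu)}^2,$$
where the infimum is over all measurable functions of the data.

**Definition 3.2.** The *Poincaré constant* $C_P(\mu)$ is the smallest number such that
$$\operatorname{Var}_\mu(f)\le C_P(\mu)\int|\nabla f|^2d\mu$$
for all locally Lipschitz $f\in L^2(\mu)$.

For log-concave $\mu$, this constant is finite and comparable to the largest variance of a 1-Lipschitz function (Milman, 2009). The normalization of Bizeul and Klartag therefore means $C_P(\mu)\asymp1$.

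For isotropic log-concave $\mu$ with $d\ge2$, one has $1\le C_P(\mu)\le C\log d$ (Klartag, 2023). The KLS conjecture (Kannan et al., 1995) is the statement that $C_P(\mu)\le C$. None of our proofs uses a bound on $C_P$, and any such bound can be substituted in the results.

Applying Definition 3.2 to $f$ and to $f^2$ shows that, for log-concave $\mu$, every 1-Lipschitz $f$ with $\mu(f)=0$ satisfies
$$\|f\|_2^2\le C_P(\mu),\qquad \|f\|_4^4\le 5\,C_P(\mu)^2. \tag{1}$$

## 4 Main Theoretical Results

We first work with distributions that satisfy the following condition. The general case will reduce to this one.

**Condition 4.1.** The probability measure $\nu$ has density $e^{-V}$, where $V$ is smooth on $\mathbb R^d$ and $H=\nabla^2V$ satisfies $0\preceq H\preceq I$. Moreover, $C_P(\nu)\le2$.

Given a standard Brownian motion $B$, the *Langevin flow* $\Phi_t$ is defined pathwise by
$$\Phi_t(x)=x-\int_0^t\nabla V(\Phi_u(x))\,du+\sqrt2\,B_t. \tag{2}$$
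All starting points share the same $B$. Let $P_tg(x)=\mathbb E\,g(\Phi_t(x))$.

We use the following standard facts (Bakry et al., 2014). On $L^2(\nu)$ we have $P_t=e^{t\mathcal L}$, where $\mathcal L=\Delta-\nabla V\cdot\nabla$ is self-adjoint. The quadratic form of $-\mathcal L$ is $\int|\nabla g|^2d\nu$, with domain the Sobolev space $H^1(\nu)$. For $t>0$, the operator $P_t$ has a symmetric transition density $p_t(x,y)$ with respect to $\nu$.

We need three published results.

**Lemma 4.2 (Gaussian concentration; see Ledoux, 1996).** Let $F$ be a measurable function of a continuous path $\omega:[0,t]\to\mathbb R^d$. Suppose that $|F(\omega+h)-F(\omega)|\le\Lambda(\int_0^t|h'|^2)^{1/2}$ for every $\omega$ and every absolutely continuous $h$ with $h(0)=0$. Then for all $r\ge0$,
$$\Pr[F(B)\ge\mathbb EF(B)+r]\le e^{-r^2/(2\Lambda^2)}.$$

**Lemma 4.3 (Harnack inequality; Wang, 1997; Bakry et al., 2014, Theorem 5.6.1).** Under Condition 4.1, for all bounded measurable $g\ge0$, all $\alpha>1$, $t>0$ and $y,y'\in\mathbb R^d$,
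$$P_tg(y)\le\big(P_t(g^\alpha)(y')\big)^{1/\alpha}\exp\Big(\frac{|y-y'|^2}{4(\alpha-1)t}\Big).$$

**Lemma 4.4 (Klartag and Putterman, 2021, Theorem 1.2).** For every log-concave $\mu$ on $\mathbb R^d$, there is a 1-Lipschitz map $T:\mathbb R^d\to\mathbb R^d$ with $T_*(\mu*\gamma_d)=\mu$.

Our first theorem says that after time $O(\log d)$, the semigroup maps $L^{20}(\nu)$ to functions that are bounded on most of the space.

**Theorem 4.5.** Assume Condition 4.1 and let $t>0$. Define
$$w_t(x)=\int\mathbb E\,|\Phi_t(x)-\Phi_t(x')|^2\,d\nu(x').$$
Then:

1. $\sqrt{w_t}$ is 1-Lipschitz.
2. $\int w_t\,d\nu\le4d\,e^{-t/10}$.
3. For every $x$ and every bounded measurable $g\ge0$,
$$P_{2t}g(x)\le3\exp\Big(\frac{w_t(x)}{19t}\Big)\,\|g\|_{L^{20}(\nu)}.$$

The proof is in Appendix A.1. The dependence on $x$ in part 3 is needed, since even for the Gaussian, $P_t$ does not map $L^{20}$ into $L^\infty$.

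The next theorem, proved in Appendix A.2, turns this bound into a feature space for an arbitrary log-concave distribution.

**Theorem 4.6.** Let $\mu$ be log-concave on $\mathbb R^d$, and let $k\ge1$ and $\delta\in(0,1]$. There is a linear subspace $E\subset L^2(\mu)$ with
$$\dim E\le\Big(e+\frac{d}{k\delta}\Big)^{Ck}$$
such that every Lipschitz function $f$ satisfies
$$\operatorname{dist}(f,E)\le\sqrt{\frac{C_P(\mu)}{k}}\;\|\nabla f\|_2+\min\{\delta,k^{-2}\}^{1/4}\,\|f-\mu(f)\|_4. \tag{3}$$
In particular, for $\delta=1$, every 1-Lipschitz $f$ satisfies $\operatorname{dist}(f,E)^2\le7\,C_P(\mu)/k$.

Estimating coefficients in this space gives our main result, which is proved in Appendix A.3.

**Theorem 4.7.** Let $\mu$ be log-concave on $\mathbb R^d$ with $d\ge2$, and let $\sigma^2\le d\,C_P(\mu)$. If $k\ge1$ and $n\ge(e+d/k)^{Ck}$, then $\mathcal R_n(\mu,\sigma)\le C\,C_P(\mu)/k$. Moreover, for all $n\ge d$,
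$$\mathcal R_n(\mu,\sigma)\le C\cdot C_P(\mu)\cdot\frac{\log d}{\log n}.$$

Inequality (3) involves only the average size of the gradient, so it also applies to classification. For a Borel classifier $h:\mathbb R^d\to\{\pm1\}$, let $\operatorname{mar}_h(x)$ be the distance from $x$ to the set $\{h\ne h(x)\}$. Define
$$\mathcal H(r,\eta)=\{h:\ \mu(\operatorname{mar}_h<r)\le\eta\}.$$

**Corollary 4.8.** Let $\mu$ be log-concave, $r>0$ and $\eta\in(0,1]$. Put $N=(e+d/\eta^2)^{C(1+C_P(\mu)/r^2)}$. There is a learning rule with the following guarantee. For every distribution of $(X,Y)\in\mathbb R^d\times\{\pm1\}$ with $X\sim\mu$, its output $\hat h$ on $n$ samples satisfies
$$\Pr[\hat h(X)\ne Y]\le\inf_{h\in\mathcal H(r,\eta)}\Pr[h(X)\ne Y]+16\eta+C\sqrt{N/n},$$
where the probability on the left includes the training sample.

The proof is in Appendix A.4. For example, consider the classifiers with $\mu(\operatorname{mar}_h<r)\le\Gamma r$ for all $r$, which is a uniform bound on surface area. Take $\eta=\varepsilon/32$ and $r=\eta/\Gamma$. For $d\ge2$, excess error $\varepsilon\le1$ is then reached with $(d/\varepsilon)^{O(1+C_P(\mu)\Gamma^2/\varepsilon^2)}$ samples.

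**Remark 4.9 (Metric entropy).** Let $\mu$ be isotropic and log-concave, with $d\ge2$ and $\varepsilon\le1$. Let $\mathsf H(\varepsilon)$ be the logarithm of the $\varepsilon$-packing number, in $L^2(\mu)$, of the 1-Lipschitz functions with $\|f\|_2\le1$. Take $k=112\,C_P(\mu)/\varepsilon^2$ and $\delta=1$ in Theorem 4.6. Projection onto $E$ moves each function by at most $\varepsilon/4$, so it maps an $\varepsilon$-separated set to an $\varepsilon/2$-separated subset of the unit ball of $E$. Hence
$$\mathsf H(\varepsilon)\le\dim E\cdot\log(1+4/\varepsilon)\le d^{\,C\cdot C_P(\mu)/\varepsilon^2}.$$
When $C_P(\mu)\asymp1$, this matches Theorem 1.5 of Bizeul and Klartag (2025) up to the constant in the exponent.

**Remark 4.10 (Mixtures and generated data).** Let $\mu=\sum_{i\le K}p_i\,(g_i)_*\mu_i$. Suppose each $\mu_i$ is log-concave on $\mathbb R^d$ with $C_P(\mu_i)\le1$, and each $g_i:\mathbb R^d\to\mathbb R^D$ is $L$-Lipschitz. The map $Uf=(f\circ g_i)_i$ embeds $L^2(\mu)$ isometrically in $\bigoplus_iL^2(p_i\mu_i)$. Let $E_i$ be the space of Theorem 4.6 for $\mu_i$ with $\delta=1$. Then $U^*(\bigoplus_iE_i)$ approximates every 1-Lipschitz function with squared error at most $7L^2/k$. Its dimension is at most $K(e+d/k)^{Ck}$, whatever the ambient dimension $D$.

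## 5 Tightness of the Bound

This section examines the rate in Theorem 4.7, the factor $C_P(\mu)$, and the assumption of log-concavity.

### 5.1 The Rate

The lower bound below is due to Bizeul and Klartag (2025) when $\log n$ is at most a small power of $d$. Appendix B.2 gives a short proof with an explicit range.

**Theorem 5.1.** There is a universal $d_0$ such that the following holds for $d\ge d_0$. If $\mu$ is isotropic and log-concave on $\mathbb R^d$, $d\le n\le\exp(d^{1/3})$ and $n^{-10}\le\sigma^2\le d$, then
$$c\,\frac{\log d}{\log n}\ \le\ \mathcal R_n(\mu,\sigma)\ \le\ C\cdot C_P(\mu)\,\frac{\log d}{\log n}.$$

In this range, all isotropic log-concave distributions with bounded Poincaré constant have the same minimax rate.

### 5.2 The Poincaré Constant

The factor $C_P(\mu)$ in the upper bound is attained by high tensor powers of any log-concave distribution. The proof is in Appendix B.3.

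**Theorem 5.2.** Let $\mu_0$ be log-concave on $\mathbb R^m$, and let $j\ge1$ be an integer. Put $\mu=\mu_0^{\otimes\ell}$, $d=m\ell$ and $n=d^j$. For all sufficiently large $\ell$,
$$\mathcal R_n(\mu,1)\ge c\cdot C_P(\mu)\,\frac{\log d}{\log n}.$$

**Remark 5.3.** By Theorems 4.7 and 5.2, the following two statements are equivalent:

- $\mathcal R_n(\mu,1)\le C\log d/\log n$ for all isotropic log-concave $\mu$ and all $n\ge d\ge2$.
- The KLS bound $C_P(\mu)\le C$ holds for all isotropic log-concave $\mu$.

### 5.3 Log-Concavity

A Poincaré inequality alone does not give Theorem 4.6. Choose $N\ge e^{cd}$ unit vectors $\theta_1,\dots,\theta_N$ with pairwise inner products at most $1/2$. Let $\mu$ be the law of $X=U\theta_J$, where $U$ is uniform on $[0,1]$ and $J$ is an independent uniform index. For $f\in C^1$,
$$\operatorname{Var}_\mu f\le\mathbb E(f(X)-f(0))^2\le\mathbb E\int_0^1|\nabla f(u\theta_J)|^2du=\int|\nabla f|^2d\mu .$$

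For $i\ne j$ and $u,v\ge0$, we have $|u\theta_i-v\theta_j|\ge(u+v)/2$. So for any signs $s_j$, the function $f(u\theta_j)=s_ju/2$ is 1-Lipschitz on the support and extends to $\mathbb R^d$. It is a signed sum of $N$ orthogonal functions, each of squared norm $1/(12N)$. For uniformly random signs and any subspace $E$,
$$\mathbb E\operatorname{dist}(f,E)^2\ge\frac1{12}\Big(1-\frac{\dim E}{N}\Big).$$
Thus exponentially many features are needed for a small constant error.

## 6 Conclusions

We determined the high-dimensional minimax rate of Lipschitz regression under isotropic log-concave distributions, up to a factor of the Poincaré constant that cannot be improved in general. The slow convergence of polynomials under exponential tails does not make the statistical problem harder. Our estimator uses the covariate distribution, and we make no claim about its running time. It remains open whether the same rate can be reached when the log-concave distribution is unknown.

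## A Proofs of the Main Theorems

### A.1 Proof of Theorem 4.5

The Jacobian $J_t(x)$ of $x\mapsto\Phi_t(x)$ solves $\partial_tJ_t=-H(\Phi_t(x))J_t$ with $J_0=I$. Since $H\succeq0$, we have $\|J_t\|_{\rm op}\le1$. So $\Phi_t$ is 1-Lipschitz for every Brownian path.

**Part 1.** By Minkowski's inequality,
$$\big|\sqrt{w_t(x)}-\sqrt{w_t(y)}\big|\le\big(\mathbb E|\Phi_t(x)-\Phi_t(y)|^2\big)^{1/2}\le|x-y|.$$

**Part 2.** We first show that every vector field $v\in H^1(\nu;\mathbb R^d)$ satisfies
$$\int|v|^2d\nu\le10\int\big(\|\nabla v\|_F^2+\langle v,Hv\rangle\big)\,d\nu. \tag{4}$$

Let $b$ be the barycenter of $\nu$, and let $a\in\mathbb R^d$. The density of $\nu$ decays exponentially and $\nabla V$ grows at most linearly, so integration by parts gives
$$\int\langle a,x-b\rangle\langle a,\nabla V\rangle\,d\nu=|a|^2,\qquad\int\langle a,\nabla V\rangle^2d\nu=\int\langle a,Ha\rangle\,d\nu.$$
The Poincaré inequality gives $\int\langle a,x-b\rangle^2d\nu\le2|a|^2$. By Cauchy–Schwarz, $|a|^2\le2\int\langle a,Ha\rangle\,d\nu$.

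Now take $a=\int v\,d\nu$. Since $0\preceq H\preceq I$, we have $\langle a,Ha\rangle\le2\langle v,Hv\rangle+2|v-a|^2$ pointwise. Therefore
$$\int|v|^2d\nu=|a|^2+\int|v-a|^2d\nu\le4\int\langle v,Hv\rangle\,d\nu+5\int|v-a|^2d\nu.$$
The Poincaré inequality bounds the last integral by $2\int\|\nabla v\|_F^2\,d\nu$. This proves (4).

Next consider the Hilbert space $L^2(\nu;\mathbb R^{d\times d})$ with the Frobenius inner product. Let $\mathcal L$ and $P_t$ act entrywise, and define $\mathcal VA=HA+AH$. The operator $\mathcal V$ is self-adjoint with norm at most 2, and
$$\langle A,\mathcal VA\rangle\ge\int\operatorname{Tr}(A^\top HA)\,d\nu.$$
Applying (4) to each column of $A$ shows that the self-adjoint operator $-\mathcal L+\mathcal V$ is bounded below by $1/10$. Hence
$$\|e^{t(\mathcal L-\mathcal V)}\|\le e^{-t/10}. \tag{5}$$

Let $M_t(x)=\mathbb E[J_t(x)^\top J_t(x)]$. We claim that $M_t=e^{t(\mathcal L-\mathcal V)}I$.

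To see this, write $X_u=\Phi_u(x)$, and let $J_{u,t}=J_tJ_u^{-1}$ be the Jacobian of the flow from time $u$ to time $t$. Then $\partial_uJ_{u,t}=J_{u,t}H(X_u)$. So $N_u=J_{u,t}^\top J_{u,t}$ satisfies $N_t=I$ and
$$N_0=I-\int_0^t\big(H(X_u)N_u+N_uH(X_u)\big)\,du.$$
By the Markov property, the conditional expectation of $N_u$ given the path up to time $u$ is $M_{t-u}(X_u)$. All terms are bounded, so we may take expectations and obtain
$$M_t=I-\int_0^tP_u(\mathcal VM_{t-u})\,du.$$
By Duhamel's formula and $P_tI=I$, the function $e^{t(\mathcal L-\mathcal V)}I$ solves the same equation. Since $\|P_u\mathcal V\|\le2$, Grönwall's inequality shows that the two solutions agree. This proves the claim.

By (5),
$$\int\mathbb E\|J_t\|_F^2\,d\nu=\langle I,e^{t(\mathcal L-\mathcal V)}I\rangle\le d\,e^{-t/10}.$$
Finally, for each Brownian path, apply the Poincaré inequality to the coordinates $\Phi_t^i$ of the flow:
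$$\int w_t\,d\nu=2\,\mathbb E\sum_{i=1}^d\operatorname{Var}_\nu(\Phi_t^i)\le4\int\mathbb E\|J_t\|_F^2\,d\nu\le4d\,e^{-t/10}.$$

**Part 3.** Fix $x,x'$. Let $D=|\Phi_t(x)-\Phi_t(x')|$ and $m=\mathbb ED$.

Replace $B$ by $B+h$ in (2), and let $z_u$ be the resulting change in the solution from a fixed starting point. By convexity of $V$,
$$\tfrac12\,\partial_u|z_u|^2\le\sqrt2\,|z_u|\,|h'(u)|\quad\text{for almost every }u.$$
Hence $|z_t|\le\sqrt2\int_0^t|h'|\le\sqrt{2t}\,(\int_0^t|h'|^2)^{1/2}$. Lemma 4.2 therefore applies to $D$ with $\Lambda=2\sqrt{2t}$, and gives $\Pr[D\ge m+r]\le e^{-r^2/(16t)}$. So $(D-m)_+^2/(16t)$ is stochastically dominated by a standard exponential variable, and
$$\mathbb E\exp\Big(\frac{(D-m)_+^2}{32t}\Big)\le2. \tag{6}$$

Apply Lemma 4.3 with $\alpha=20$, $y=\Phi_t(x)$ and $y'=\Phi_t(x')$. Taking expectations and using Hölder's inequality,
$$P_{2t}g(x)\le\big(P_{2t}(g^{20})(x')\big)^{1/20}\Big(\mathbb E\exp\Big(\frac{20}{19}\cdot\frac{D^2}{76t}\Big)\Big)^{19/20}.$$
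We have $D^2\le2m^2+2(D-m)_+^2$ and $\frac{20}{19\cdot38}\le\frac1{32}$. So (6) gives
$$P_{2t}g(x)\le2\exp\Big(\frac{m^2}{38t}\Big)\big(P_{2t}(g^{20})(x')\big)^{1/20}. \tag{7}$$

Now $m^2\le\mathbb ED^2$, and the $\nu$-average of $\mathbb ED^2$ over $x'$ is $w_t(x)$. By Markov's inequality, the points $x'$ with $m^2\le2w_t(x)$ have $\nu$-measure at least $1/2$. Raise (7) to the power 20 and integrate over these points. Since $\nu$ is invariant under $P_{2t}$, we obtain
$$P_{2t}g(x)\le2^{21/20}\exp\Big(\frac{w_t(x)}{19t}\Big)\|g\|_{20}.\qquad\blacksquare$$

### A.2 Proof of Theorem 4.6

The statement is invariant under dilations, so we assume $C_P(\mu)=1$.

**Step 1: smoothing.** Let $\nu=\mu*\gamma_d$, the law of $X+G$ for independent $X\sim\mu$ and $G\sim\gamma_d$. Its density $e^{-V}$ is smooth and positive, and it is log-concave by Prékopa's theorem. Direct differentiation gives
$$\nabla^2V(y)=I-\operatorname{Cov}(X\mid X+G=y)\preceq I.$$
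By tensorization, $C_P(\mu\otimes\gamma_d)=1$. Applying this to $(x,z)\mapsto F(x+z)$ gives $C_P(\nu)\le2$. So $\nu$ satisfies Condition 4.1.

**Step 2: the typical set.** Put
$$t=10\log\Big(e+\frac d{k\delta}\Big)\ge10,\qquad\Omega=\{w_t\le25k\}.$$
By Theorem 4.5, $\int w_t\,d\nu\le4k\delta$. Markov's inequality gives $\nu(\Omega^c)\le\delta$.

The function $\sqrt{w_t}$ is 1-Lipschitz with mean at most $2\sqrt k$. On $\Omega^c$ it exceeds its mean by more than $3\sqrt k$. By (1) applied to $\nu$, we get $\nu(\Omega^c)\le20/(81k^2)$. Together,
$$\nu(\Omega^c)\le\min\{\delta,k^{-2}\}. \tag{8}$$

**Step 3: a low-rank approximation of the semigroup.** Let $A=3\exp(25k/(19t))$. Part 3 of Theorem 4.5 and duality give
$$\int p_{2t}(x,y)^{20/19}\,d\nu(y)\le A^{20/19}\qquad\text{for all }x\in\Omega. \tag{9}$$
Set
$$\tau=\frac{e^{-8kt}}{6\sqrt k},\qquad R=A^{20}\tau^{-38}.$$
Write $\mathbf 1_\Omega P_{2t}=K_1+K_2$ as operators on $L^2(\nu)$, with kernels
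$$K_1(x,y)=\mathbf 1_\Omega(x)\,p_{2t}(x,y)\,\mathbf 1\{p_{2t}(x,y)\le R\},$$
$$K_2(x,y)=\mathbf 1_\Omega(x)\,p_{2t}(x,y)\,\mathbf 1\{p_{2t}(x,y)>R\}.$$

By (9), $\int K_2(x,y)\,d\nu(y)\le A^{20/19}R^{-1/19}=\tau^2$ for every $x$. By symmetry of $p_{2t}$, we have $\int K_2(x,y)\,d\nu(x)\le1$ for every $y$. Schur's test gives $\|K_2\|\le\tau$.

The squared Hilbert–Schmidt norm of $K_1$ is at most $R\iint p_{2t}\,d\nu\,d\nu=R$. So at most $R/\tau^2$ singular values of $K_1$ exceed $\tau$. Let $K$ be the part of the singular value decomposition of $K_1$ that corresponds to them. Then
$$\|\mathbf 1_\Omega P_{2t}-K\|\le2\tau, \tag{10}$$
and
$$\operatorname{rank}K\le A^{20}\tau^{-40}\le3^{20}e^{3k}(6\sqrt k)^{40}e^{320kt}.$$
Let $E_0$ be the span of the constants and the range of $K$. Then $\dim E_0\le e^{Ckt}$, which is the required bound.

**Step 4: approximation under $\nu$.** Let $F$ be Lipschitz with $\nu(F)=0$. Write $F=F_1+F_2$, where $F_1$ is the spectral projection of $F$ for $-\mathcal L$ onto $[0,4k]$. The spectral theorem gives
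$$\|F_2\|_2\le\frac{\|\nabla F\|_2}{2\sqrt k}.$$
It also gives $F_1=P_{2t}g$ for some $g\in L^2(\nu)$ with
$$\|g\|_2\le e^{8kt}\|F\|_2\le\sqrt2\,e^{8kt}\|\nabla F\|_2.$$
We decompose
$$F-Kg=\mathbf 1_{\Omega^c}F+\mathbf 1_\Omega F_2+(\mathbf 1_\Omega P_{2t}-K)g.$$
By Hölder's inequality, (8) and (10),
$$\|F-Kg\|_2\le\min\{\delta,k^{-2}\}^{1/4}\|F\|_4+\Big(\frac12+\frac{\sqrt2}3\Big)\frac{\|\nabla F\|_2}{\sqrt k}. \tag{11}$$
The constant in parentheses is less than 1.

**Step 5: returning to $\mu$.** Let $T$ be the map of Lemma 4.4. Then $Uf=f\circ T$ is an isometry from $L^2(\mu)$ into $L^2(\nu)$. Put $E=U^*E_0$, so that $\dim E\le\dim E_0$. For every $\varphi\in E_0$,
$$\|f-U^*\varphi\|_{L^2(\mu)}=\|U^*(Uf-\varphi)\|_{L^2(\mu)}\le\|Uf-\varphi\|_{L^2(\nu)}.$$

Let $f$ be Lipschitz and set $F=f\circ T-\mu(f)$. Then $\nu(F)=0$ and $\|F\|_{L^4(\nu)}=\|f-\mu(f)\|_{L^4(\mu)}$. Since $\mu$ has a density, $f$ is differentiable at $T(y)$ for $\nu$-almost every $y$. As $T$ is 1-Lipschitz, $|\nabla F|\le|\nabla f|\circ T$ holds $\nu$-almost everywhere. Now (11) gives (3).

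The last assertion of the theorem follows from (1), because $(1+5^{1/4})^2\le7$. $\blacksquare$

### A.3 Proof of Theorem 4.7

Write $C_P=C_P(\mu)$ and $N_k=(e+d/k)^k$. We have $N_k\ge e^k\ge k$, and Bernoulli's inequality gives $N_k\ge d$. Let $E$ be the space of Theorem 4.6 with $\delta=1$.

Let $b$ be the barycenter of $\mu$, and let $S$ be the ball of radius $k\sqrt{dC_P}$ around $b$. Since $\mathbb E|X-b|^2\le dC_P$, we have $\mu(S^c)\le k^{-2}$. Let $\varphi_1,\dots,\varphi_N$ be an orthonormal basis of $E'=\{\mathbf 1_S\,\varphi:\varphi\in E\}$. Then $N\le N_k^C$.

With $m=\lfloor n/2\rfloor$, define
$$\bar Y=\frac1n\sum_{i=1}^nY_i,\qquad\hat c_j=\frac1m\sum_{i=1}^m(Y_i-Y_{m+i})\,\varphi_j(X_i),\qquad\hat f=\bar Y+\sum_{j=1}^N\hat c_j\varphi_j.$$
Let $f$ be 1-Lipschitz and put $f_0=f-\mu(f)$.

**Bias.** By Theorem 4.6 and (1),
$$\operatorname{dist}(f_0,E')\le\operatorname{dist}(f_0,E)+\mu(S^c)^{1/4}\|f_0\|_4\le C\sqrt{C_P/k}.$$

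**Variance.** We have $\mathbb E[Y_i-Y_{m+i}\mid X_i]=f_0(X_i)$, so $\mathbb E\hat c_j=\langle f_0,\varphi_j\rangle$. For $x\in S$,
$$|f_0(x)|\le|x-b|+\mathbb E|X-b|\le2k\sqrt{dC_P}.$$
On the event $X_i\in S$, it follows that
$$\mathbb E[(Y_i-Y_{m+i})^2\mid X_i]=f_0(X_i)^2+\operatorname{Var}_\mu f+2\sigma^2\le7k^2dC_P.$$
Each $\varphi_j$ vanishes outside $S$, so $\sum_j\operatorname{Var}\hat c_j\le7k^2dC_PN/m$. Also $\mathbb E(\bar Y-\mu(f))^2\le2dC_P/n$.

**Conclusion.** Combining these bounds,
$$\mathbb E\|\hat f-f\|_2^2\le C\cdot C_P\Big(\frac1k+\frac{k^2d\,(N+1)}{n}\Big).$$
Since $k,d\le N_k$, there is a universal $C_1$ such that the right side is at most $C\,C_P/k$ whenever $n\ge N_k^{C_1}$. This is the first claim.

For the second claim, put $k=\log n/(C_1\log(e+d))$. If $k\ge1$, then $N_k^{C_1}\le n$ and the first claim applies. If $k<1$, the constant estimator $\bar Y$ has risk at most $C_P+2dC_P/n\le3C_P/k$. In both cases the risk is at most $C\,C_P\log d/\log n$. $\blacksquare$

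### A.4 Proof of Corollary 4.8

Take $E$ from Theorem 4.6 with $k=1+C_P(\mu)/r^2$ and $\delta=\eta^2$, and fix Borel representatives of a basis. The class $\{\operatorname{sign}\varphi:\varphi\in E\}$ has VC dimension at most $\dim E\le N$. Empirical risk minimization over this class therefore has expected error within $C\sqrt{N/n}$ of the best in the class. It remains to approximate each $h\in\mathcal H(r,\eta)$.

Let $f=h\cdot\min\{1,\operatorname{mar}_h/r\}$. On each label class, $f$ is $1/r$-Lipschitz. If $h(x)\ne h(y)$, the segment from $x$ to $y$ contains a point in the closure of both classes. Hence $\operatorname{mar}_h(x)+\operatorname{mar}_h(y)\le|x-y|$, and $f$ is $1/r$-Lipschitz on all of $\mathbb R^d$.

The gradient of $f$ vanishes almost everywhere on $\{|f|=1\}$, and this set has measure at least $1-\eta$. Thus
$$\|\nabla f\|_2\le\sqrt\eta/r,\qquad\|f-h\|_2\le\sqrt\eta,\qquad\|f-\mu(f)\|_4\le2.$$
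By (3), some $\varphi\in E$ satisfies $\|h-\varphi\|_2\le4\sqrt\eta$. Wherever $\operatorname{sign}\varphi\ne h$, we have $|h-\varphi|\ge1$. So $\mu(\operatorname{sign}\varphi\ne h)\le16\eta$. $\blacksquare$

## B Proofs of the Lower Bounds

### B.1 A General Lower Bound

**Lemma B.1.** Let $\mu$ be log-concave, and let $\Psi:\mathbb R^d\to\mathbb R^N$ be bounded and Lipschitz. Suppose that
$$\int|\Psi|^2d\mu=1,\quad\int|\Psi|^4d\mu\le\beta,\quad\int\|\nabla\Psi\|_F^2\,d\mu\le\lambda,\quad\Big\|\int\Psi\Psi^\top d\mu\Big\|_{\rm op}\le\rho.$$
If $n\rho\le\lambda\sigma^2$, then $\mathcal R_n(\mu,\sigma)\ge1/(3072\,\beta\lambda)$.

*Proof.* Let $Z\sim\gamma_N$ and $p=\langle Z,\Psi\rangle$. Then
$$\mathbb E\|p\|_2^2=1,\qquad\mathbb E\|p\|_4^4\le3\beta,\qquad\mathbb E\|\nabla p\|_2^2\le\lambda.$$
We first replace $p$ by a nearby function with a controlled Lipschitz constant.

Let $\bar p$ be $p$ clipped to $[-M,M]$, where $M^2=12\beta$. Since $|p-\bar p|\le p^2/(4M)$, we have $\mathbb E\|p-\bar p\|_2^2\le1/64$.

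Let $s=1/(64\lambda)$, and let $X\sim\mu$ and $G\sim\gamma_d$ be independent. For fixed $Z$, define
$$u(y)=\mathbb E[\bar p(X)\mid X+\sqrt sG=y],\qquad q(x)=\mathbb E\,u(x+\sqrt sG).$$
Since $|u|\le M$, the function $q$ is $M/\sqrt s$-Lipschitz. By Jensen's inequality, $\|q\|_2\le\|p\|_2$.

The conditional law of $X$ given $X+\sqrt sG$ is $1/s$-strongly log-concave, so its Poincaré constant is at most $s$ (Brascamp and Lieb, 1976). Therefore
$$\|\bar p-q\|_2^2\le\mathbb E\operatorname{Var}\big(\bar p(X)\mid X+\sqrt sG\big)\le s\|\nabla p\|_2^2.$$
Averaging over $Z$ and combining the two errors gives
$$(\mathbb E\|p-q\|_2^2)^{1/2}\le1/4. \tag{12}$$

Let $a=\sqrt s/M$, so that $a^2=1/(768\beta\lambda)$. We use the random 1-Lipschitz function $f=aq$ as the regression function, and write $\mathcal D$ for the data. Comparing with the law of the data when $f=0$ bounds the mutual information:
$$I(Z;\mathcal D)\le\frac{n\,\mathbb E\|f\|_2^2}{2\sigma^2}\le\frac{na^2}{2\sigma^2}.$$

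Every distribution $Q$ on $\mathbb R^N$ satisfies $|\int z\,dQ|^2\le2\,\mathrm{KL}(Q\|\gamma_N)$, by the Donsker–Varadhan formula applied to linear functions. Applying this to the posterior of $Z$ gives $\mathbb E|\mathbb E[Z\mid\mathcal D]|^2\le na^2/\sigma^2$. Since $\beta\ge1$,
$$\mathbb E\big\|\mathbb E[p\mid\mathcal D]\big\|_2^2\le\frac{\rho na^2}{\sigma^2}\le\lambda a^2\le\frac1{768}.$$

The posterior mean is the best estimator of $p$. So every $\hat f$ satisfies
$$\mathbb E\|\hat f/a-p\|_2^2\ge1-\frac1{768}\ge\frac9{16}.$$
By (12) and the triangle inequality, $\mathbb E\|\hat f-f\|_2^2\ge a^2/4$. $\blacksquare$

### B.2 Proof of Theorem 5.1

The upper bound is Theorem 4.7, since $C_P(\mu)\ge1$.

For the lower bound, let $1\le k\le d$ be an integer, and define
$$\pi(x)=\frac{x}{\max\{|x|,\sqrt d/2\}},\qquad\Psi_0(x)=\pi(x)^{\otimes k}.$$
The map $\pi$ is a rescaled projection onto a ball, and it is $2/\sqrt d$-Lipschitz. We use the moment bound $\|\langle\theta,X\rangle\|_q\le Cq$, which holds for $|\theta|\le1$ and $q\ge1$ under every isotropic log-concave distribution (Borell, 1974).

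**Size.** The moment bound gives $\mathbb E|X|^4\le Cd^2$. By the Paley–Zygmund inequality, $\Pr[|X|\ge\sqrt d/2]\ge c$. On this event $|\Psi_0|=1$, and $|\Psi_0|\le1$ always. So $v=\int|\Psi_0|^2d\mu$ satisfies $v\ge c$, and $\int|\Psi_0|^4d\mu\le v$.

**Gradient.** The Jacobian of $z\mapsto z^{\otimes k}$ has squared Frobenius norm $k(d+k-1)|z|^{2k-2}$. This is at most $2kd$ on the unit ball, so $\|\nabla\Psi_0\|_F^2\le8k$ almost everywhere.

**Second moment matrix.** For independent $X,X'\sim\mu$, we have $|\langle\pi(X),\pi(X')\rangle|\le\frac2{\sqrt d}|\langle\pi(X),X'\rangle|$. Hence, for a universal $C_2$,
$$\Big\|\int\Psi_0\Psi_0^\top d\mu\Big\|_F^2=\mathbb E\langle\pi(X),\pi(X')\rangle^{2k}\le\Big(\frac{C_2k}{\sqrt d}\Big)^{2k}.$$

Apply Lemma B.1 to $\Psi=\Psi_0/\sqrt v$, with $\beta=1/v$, $\lambda=8k/v$ and $\rho=(C_2k/\sqrt d)^k/v$. It gives $\mathcal R_n(\mu,\sigma)\ge c/k$ whenever
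$$n\,(C_2k/\sqrt d)^k\le\sigma^2. \tag{13}$$

Take $k=\lceil77\log n/\log d\rceil$, which is at most $78\log n/\log d$. Since $\log n\le d^{1/3}$, for $d\ge d_0$ we have $k\le d$ and $C_2k/\sqrt d\le d^{-1/7}$. The left side of (13) is then at most $n\cdot n^{-11}\le\sigma^2$. $\blacksquare$

### B.3 Proof of Theorem 5.2

By tensorization, $C_P(\mu)=C_P(\mu_0)$. Bounded Lipschitz functions suffice in Definition 3.2, by truncation and cutoff. So there is a bounded Lipschitz $u:\mathbb R^m\to\mathbb R$ with
$$\mu_0(u)=0,\qquad\mu_0(u^2)=1,\qquad\int|\nabla u|^2d\mu_0\le2/C_P(\mu_0).$$

Let $k=j+1$ and $N=\binom\ell k$. Define
$$\Psi(x_1,\dots,x_\ell)=N^{-1/2}\Big(\prod_{i\in S}u(x_i)\Big)_{S\subset\{1,\dots,\ell\},\ |S|=k}.$$
The products are orthonormal, so $\int|\Psi|^2d\mu=1$ and $\int\Psi\Psi^\top d\mu=I/N$. By independence, $\int\|\nabla\Psi\|_F^2\,d\mu\le\lambda$ with $\lambda=2k/C_P(\mu_0)$. Also,
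$$\int|\Psi|^4d\mu=\frac1{N^2}\sum_{S,S'}\mu_0(u^4)^{|S\cap S'|}.$$

As $\ell\to\infty$, two random $k$-subsets are disjoint with probability tending to one, so this quantity tends to 1. Moreover $n/N\to0$, because $n=(m\ell)^j$ and $N$ is of order $\ell^{j+1}$. For large $\ell$, Lemma B.1 therefore applies with $\beta=2$, $\rho=1/N$ and $\sigma=1$. It gives
$$\mathcal R_n(\mu,1)\ge\frac{c\,C_P(\mu)}{j}=c\,C_P(\mu)\,\frac{\log d}{\log n}.\qquad\blacksquare$$
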